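# Treating All Layers Alike: Tight Convergence Rates under Layerwise Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the low-rank optimizer SARA assumes only that the loss is $L$-smooth in each of its $N$ layers while the other layers are held fixed. We determine which rates this assumption supports. As in that theorem, we measure the mean squared gradient norm over $T$ queried points. Let $N\ge2$, let $\Delta$ bound the initial gap, and let the noise variance satisfy $0<\sigma^2\le NL\Delta\sqrt T$. Among all randomized algorithms that treat the layers identically, or that are not told the split into layers, the optimal dimension-free rate is

$$\Theta\Big(\frac{NL\Delta\sqrt{\log T}}{T}+(\log T)^{1/4}\sqrt{\frac{NL\Delta\sigma^2}{T}}\Big).$$

A method with $O(\log\log T)$ momentum buffers attains it. Momentum SGD with SARA is slower. For every constant tuning and large $T$, its worst-case rate is $\Omega(\sqrt{NL\Delta\sigma^2\log T/T})$, provided that $\sigma^2\ge NL\Delta\log T/T$ and the rank is at least two and not full. This holds with bounded noise and nearly uniform inclusion probabilities, and it is tight for a fixed rank fraction. In particular, the published guarantee for SARA fails under its stated assumptions.

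## 1 Introduction

Optimizer states take up much of the memory used in pretraining large language models. Low-rank optimizers shrink these states by keeping them in a subspace that is refreshed periodically. GaLore [ZZC+24] uses the leading singular vectors of the gradient, and GoLore [HLH+25] uses a uniformly random subspace. SARA, proposed by Zhang et al. [ZYW+25], samples singular vectors with weights proportional to their singular values.

Guarantees for these methods are compared with the rate of SGD on a $K$-smooth loss,

$$\mathrm{Rate}(K):=\frac{K\Delta}{T}+\sqrt{\frac{K\Delta\sigma^2}{T}}.$$

Theorem 3.4 of [ZYW+25] asserts $\mathrm{Rate}(L)$ for momentum SGD with SARA (MSGD-SARA), up to powers of the smallest inclusion probability $\delta$. Its smoothness assumption is weaker than the one used for GoLore, since it only compares points that differ in a single layer. This is a natural assumption for networks, whose layers interact multiplicatively. However, the optimizer moves every layer in each step, and the proof applies the assumption to such steps (Lemma A.4 there). This raises a question:

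> *What is the best rate that layerwise smoothness allows, for SARA and for any optimizer that treats all layers alike?*

We answer it with matching upper and lower bounds, for $N\ge2$ and $0<\sigma^2\le NL\Delta\sqrt T$.

- **A lower bound for randomized algorithms.** With bounded-variance noise and large layers, no layer-symmetric or split-blind algorithm beats $\mathrm{Rate}(NL\sqrt{\log T})$ (Theorem 3.4). The first term of this bound holds even with almost surely bounded, arbitrarily small noise. Updating one random layer per step achieves $\mathrm{Rate}(NL)$.
- **An optimal method.** Aggregated momentum with suitable weights attains $\mathrm{Rate}(NL\sqrt{\log T})$, without any joint smoothness assumption (Theorem 3.5).
- **The rate of SARA.** Fix a rank $2\le r<m$, where $m$ is the number of rows of a layer. Take bounded noise with $\sigma^2\ge NL\Delta\log T/T$, and $\delta=(r-1)/(m-1)$. For large $T$, the best constant tuning of MSGD-SARA has worst-case rate $\Theta(\mathrm{Rate}(NL\log T))$ (Theorem 3.6). So the published bound cannot be restored by retuning, or by replacing $L$ with $NL$.

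**Roadmap.** Section 2 defines the algorithms. Section 3 explains the obstruction, presents the optimal method, and states the theorems. Section 4 covers related work, and Section 5 concludes. Appendix A contains the proofs, and Appendix B lists the limitations.

## 2 Preliminaries

In this section, we fix the notation and describe the algorithms under study.

A point $x=(x_1,\dots,x_N)$ consists of $N$ layers, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The letters $c,C$ denote positive absolute constants. An algorithm queries $x^{(0)}=0,x^{(1)},\dots,x^{(T-1)}$ and receives a fresh stochastic gradient $G^{(t)}$ at each query. Queries may repeat. Following [ZYW+25], we measure

$$\mathcal R_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^{(t)})\|^2 .$$

**Update Rules of MSGD-SARA.** The layers are $m\times n_l$ matrices with $m\le n_l$. At every time divisible by $\tau$, each layer draws $r$ of the $m$ left singular vectors of $G_l^{(t)}$. The draws are without replacement, with weights proportional to the singular values, and they form the columns of $P_l^{(t)}$. Let $\Pi^{(t)}$ multiply layer $l$ by $P_l^{(t)}(P_l^{(t)})^\top$. Starting from $M^{(-1)}=0$,

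$$M^{(t)}=\Pi^{(t)}\big((1-\beta)M^{(t-1)}+\beta G^{(t)}\big),\qquad x^{(t+1)}=x^{(t)}-\eta M^{(t)} .$$

A run has *floor* $\delta$ if, almost surely, every singular vector has inclusion probability at least $\delta$ at every refresh. Necessarily $\delta\le r/m$.

**Layer-Symmetric Algorithms.** When the layers have the same shape, call a point *diagonal* if all its layers are equal. We write $\iota z=(z,\dots,z)/\sqrt N$, so that $\iota$ is an isometry. An algorithm is *layer-symmetric* if its next query is diagonal whenever all previous answers were diagonal.

This class contains every method that stays in the span of its gradients. It also contains every method that applies the same rule, with the same random numbers, to each layer. Examples are Adam, Muon and GaLore under any common schedule.

**Split-Blind Algorithms.** A *split-blind* algorithm is an arbitrary randomized algorithm that sees the problem through an unknown orthogonal map $Q$. Its query $y$ is answered by $Q^\top G$, where $G$ is a stochastic gradient at $x=Qy$. The worst case is also taken over $Q$. Such an algorithm may perturb its iterates in any way.

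## 3 Methodology

In this section, we first exhibit the curvature that layerwise smoothness fails to control (Section 3.1). We then present a method that handles it optimally (Section 3.2), and state the convergence bounds (Section 3.3).

### 3.1 Hidden Curvature between Layers

Near the origin, the classical function $w_1w_2\log\frac1{w_1^2+w_2^2}$ has bounded second derivatives in each variable. At distance $\rho$, however, its curvature along the diagonal is of order $\log(1/\rho)$. A run of length $T$ works at scales $T^{-\Theta(1)}$, so it can meet curvature of order $NL\log T$.

Our lower bound uses this curvature to stiffen a chain of $d$ coordinates. Until the last coordinate is found, the squared gradient norm is at least $cNL\Delta\sqrt{\log d}/d$. The noise reveals each new coordinate with probability about $\|\nabla f\|^2/\sigma^2$ at most. Finding all of them therefore adds order $d\sigma^2$ to $T\mathcal R_T$. Balancing the two costs gives the exponent $1/4$.

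### 3.2 Aggregated Momentum on Dyadic Time Scales

The large curvature changes slowly from one scale to the next, so momentum can accelerate through it. A single momentum buffer, however, resonates with the noise in the stiff directions. Algorithm 1 adds one buffer for each dyadic frequency band to damp this resonance. It is a weighted form of aggregated momentum [LSZG19].

---

**Algorithm 1.** Aggregated momentum ($C_1$ is a large absolute constant and $c_1$ a small one)

1. Set $\Lambda=C_1\log T$, $\ J=\lceil\log_4\Lambda\rceil$, $\ \eta=c_1/(NL\Lambda)$, and $B=\big\lceil(\sigma^2T/(NL\Delta\sqrt{\log T}))^{1/2}\big\rceil$.
2. For $j=0,\dots,J$, set $q_j=1-2^{-j}$, $\ \mu_j=2^{-j/3}+2^{-(J-j)/3}$, and $M^j=0$. Set $x=0$.
3. Repeat until $T$ queries have been made:
   - Let $G$ be the mean of $B$ stochastic gradients at $x$.
   - If $\|G\|>T\sqrt{NL\Delta}$, make all remaining queries at $0$.
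   - Otherwise set $M^j\gets q_jM^j+G$ for all $j$, and $x\gets x-\eta\sum_j\mu_jM^j$.

---

Algorithm 1 is both layer-symmetric and split-blind.

### 3.3 Provable Convergence Rates

We use the two assumptions of [ZYW+25]. The quantities $\Delta$ and $\sigma$ are upper bounds, as the general form of their theorem (Theorem A.5 there) permits.

**Assumption 3.1** (Layerwise smoothness). The function $f$ is differentiable and $f(0)-\inf f\le\Delta$. Whenever $x$ and $y$ differ only in layer $l$,
$$\|\nabla_lf(x)-\nabla_lf(y)\|\le L\|x_l-y_l\|.$$

**Assumption 3.2** (Noise). Given the past, $\xi^{(t)}=G^{(t)}-\nabla f(x^{(t)})$ has mean zero. For some $\sigma_l$ with $\sum_l\sigma_l^2\le\sigma^2$, the noise is either

- *bounded*: $\|\xi_l^{(t)}\|\le\sigma_l$ almost surely, as in [ZYW+25]; or
- of *bounded variance*: $\mathbb E[\|\xi_l^{(t)}\|^2\mid\text{past}]\le\sigma_l^2$, as in [HLH+25].

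Because $f$ is bounded below, the curvature in Section 3.1 is the worst that can occur.

**Lemma 3.3** (Joint regularity, see Lemma A.1 for proof). *Under Assumption 3.1, suppose $f(x)-\inf f\le NLR^2$ and $0<\zeta\le R$. Then for every $h$,*
$$\|\nabla f(x+h)-\nabla f(x)\|\le CNL\,(1+\log(R/\zeta))\,\|h\|+NL\zeta .$$

In the next three theorems, $N\ge2$, $T\ge3$ and $0<\sigma^2\le NL\Delta\sqrt T$.

**Theorem 3.4** (Lower bound, see Appendix A.3 for proof). *Let the layers have a common, sufficiently large size, depending only on $N$, $T$ and $\sigma^2/(NL\Delta)$. For every randomized algorithm that is layer-symmetric or split-blind, there is an instance with Assumption 3.1 and bounded-variance noise on which*
$$\mathcal R_T\ge c\cdot\mathrm{Rate}\big(NL\sqrt{\log T}\big).$$
*There is also an instance with bounded noise on which $\mathcal R_T\ge cNL\Delta\sqrt{\log T}/T$.*

**Theorem 3.5** (Matching upper bound, see Appendix A.4 for proof). *Under Assumption 3.1 and bounded-variance noise, in any dimension, Algorithm 1 satisfies*
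$$\mathcal R_T\le C\cdot\mathrm{Rate}\big(NL\sqrt{\log T}\big).$$

MSGD-SARA knows the split and samples its layers independently, so it needs a separate analysis.

**Theorem 3.6** (The rate of MSGD-SARA, see Appendix A.5 for proof).

- **Part 1.** *Under Assumption 3.1, bounded noise and floor $\delta$, MSGD-SARA with $\beta=1$ and suitable $\eta,\tau$ satisfies*
$$\mathcal R_T\le (C/\delta)\cdot\mathrm{Rate}(NL\log T).$$
- **Part 2.** *Let $2\le r<m$, $T\ge C$ and $\sigma^2\ge NL\Delta\log T/T$. For all $\eta>0$, $\beta\in(0,1]$ and $\tau\ge1$, there is an instance with $m\times(m+1)$ layers, Assumption 3.1, bounded noise and floor $\frac{r-1}{m-1}$, on which*
$$\mathcal R_T\ge c\cdot\mathrm{Rate}(NL\log T).$$

For fixed $N,m,r,L,\Delta,\sigma$, Theorem 3.4 of [ZYW+25] asserts $\mathcal R_T=O(T^{-1/2})$ uniformly over instances. Part 2 contradicts this. Rare singular vectors are not the cause, since the floor is within a factor two of the largest possible.

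For comparison, consider SGD that updates one uniformly random layer per step, with $\eta\le1/L$. The layerwise descent inequality gives $\mathcal R_T\le 2N\Delta/(\eta T)+\eta L\sigma^2$, which is $O(\mathrm{Rate}(NL))$ after tuning. With all other parameters fixed, the results read as follows.

| Algorithms | Worst-case $\mathcal R_T$ |
|---|---|
| MSGD-SARA, best constant tuning (bounded noise) | $\Theta\big((\log T)^{1/2}/\sqrt T\big)$ |
| Best layer-symmetric or split-blind (bounded variance) | $\Theta\big((\log T)^{1/4}/\sqrt T\big)$ |
| One random layer per step | $O\big(1/\sqrt T\big)$ |

## 4 Related Work

**Low-Rank Optimizers.** He et al. [HLH+25] show that GaLore can fail under noise and prove the convergence of GoLore. Pan et al. [PLL+25] remove the projection bias by sampling layers. Both assume joint smoothness, and our examples do not affect their theorems.

**Blockwise Smoothness.** Assumption 3.1 is standard for methods that update one block at a time [Nes12, DL15]. For convex functions it implies joint $NL$-smoothness [Nes12]. Analyses of simultaneous nonconvex updates usually add a joint condition, as [MJT+26] does explicitly. Zhu et al. [ZZK+26] compare alternating and simultaneous updates through cross-curvature. We know of no published tight rates for simultaneous nonconvex updates under Assumption 3.1 alone.

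**Mixed Derivatives.** It is classical that pure second derivatives do not bound mixed ones [Mit58, dLM64]. It is also classical that a bounded Laplacian makes the gradient locally log-Lipschitz and places it in the Zygmund class [Zyg45]. Lemmas A.1 and A.3 are versions of these facts with no dependence on the dimension and sharp dependence on $N$.

**Oracle Lower Bounds.** Under joint $K$-smoothness, $\mathrm{Rate}(K)$ is optimal [CDHS20, ACD+23]. These results give no logarithm in our setting. Our chain is modeled on that of [CDHS21]. We take random rotations from [WS16, CDHS20] and the Bernoulli hiding of a new coordinate from [ACD+23]. The recent sharp bounds [Zho26, ZWZ+26] concern the different class of functions with Lipschitz Hessians.

**Nonconvex Momentum.** The closest upper-bound technique is that of Marumo and Takeda [MT23]. They analyze the heavy-ball method through a trapezoid inequality and a Jensen-type inequality, assuming joint smoothness and exact gradients. Their guarantee is for averaged points. To control the queried points under noise, we add a frequency-domain argument in the spirit of [LRP16]. The use of several buffers for damping is due to [LSZG19].

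## 5 Conclusion

Layerwise smoothness and a lower bound on the loss are enough for simultaneous updates to converge, but at a cost. In the regimes above, MSGD-SARA behaves as if the smoothness constant were $NL\log T$. The best layer-symmetric or split-blind method lowers this constant to $NL\sqrt{\log T}$. Any further gain requires using the split to treat the layers differently.

# Appendix

## A Proof Details

Replace $f(x)$ by $\big(f(x\sqrt{\Delta/(NL)})-\inf f\big)/\Delta$. This divides squared gradients and $\sigma^2$ by $NL\Delta$, and it leaves the sampling probabilities of SARA unchanged. So we assume throughout that

$$L=1/N,\qquad f\ge0,\qquad f(0)\le1,\qquad 0<\sigma^2\le\sqrt T .$$

### A.1 Consequences of Layerwise Smoothness

**Lemma A.1** (Regularity).

- **Part 1.** *We have $\|\nabla f\|^2\le2f$. Hence $\sqrt{2f}$ is $1$-Lipschitz.*
- **Part 2.** *For every $x$, every $\ell>0$ and every subspace $E$ of dimension at most $3$, there is a symmetric bilinear form $H$ on $E$ such that*
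$$|\langle\nabla f(x+h)-\nabla f(x),e\rangle-H(h,e)|\le C\ell\|e\|\qquad(h,e\in E,\ \|h\|\le\ell).$$
- **Part 3.** *If $f(x)\le R^2$ and $0<\zeta\le R$, then for every $h$,*
$$\|\nabla f(x+h)-\nabla f(x)\|\le C(1+\log(R/\zeta))\|h\|+\zeta.$$

**Proof of Part 1.** A gradient step of size $N$ in layer $l$ lowers $f$ by at least $\frac N2\|\nabla_lf\|^2$. So $\|\nabla_lf\|^2\le2f/N$. Now sum over $l$.

**Proof of Part 2.** Let $\tilde E\supseteq E$ be the product of the projections of $E$ onto the layers. Let $Z$ be a standard Gaussian on $\tilde E$, and write $\phi_\rho(y)=\mathbb E\phi(y+\rho Z)$. All derivatives below are taken along unit vectors of $\tilde E$.

Differentiating the Gaussian density $k\le3$ times produces a polynomial in at most three Gaussian coordinates. By Cauchy–Schwarz,
$$|D^k\phi_\rho(y)|\le C\rho^{-k}\big(\mathbb E\phi(y+\rho Z)^2\big)^{1/2}.\tag{1}$$
Add the independent centered layers of $Z$ one at a time. Each has dimension at most $3$, so
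$$|f_\rho-f|\le\sum_l\frac{\rho^2\,\mathbb E\|Z_l\|^2}{2N}\le\frac32\rho^2 .$$
Put $\rho_j=2^{j/2}\ell$ for $j\in\mathbb Z$, and $u_j=f_{\rho_j}-f_{\rho_{j+1}}=(f-f_{\rho_j})_{\rho_j}$. By (1),
$$|D^ku_j|\le C\rho_j^{2-k}\qquad(k\le3).\tag{2}$$
Applying (1) to a directional derivative of $f$, and using Part 1, also gives
$$|D^kf_\rho(y)|\le C\rho^{1-k}\sqrt{f(y)+\rho^2}\qquad(k=2,3).\tag{3}$$
In particular $D^3f_\rho\to0$ as $\rho\to\infty$. Hence $|D^3f_\ell|\le\sum_{j\ge0}|D^3u_j|\le C/\ell$. Moreover $f-f_\ell=\sum_{j<0}u_j$ has first derivatives at most $C\ell$. The choice $H=D^2f_\ell(x)$ proves the claim.

**Proof of Part 3.** If $\|h\|>R$, Part 1 bounds the left side by $2\sqrt2R+\|h\|\le4\|h\|$.

Otherwise, let $E$ be spanned by $h$ and a unit test vector. Take $\ell=R$ and write $f=f_R+\sum_{j<0}u_j$. On the segment from $x$ to $x+h$ we have $f\le CR^2$, so $f_R$ contributes at most $C\|h\|$ by (3). By (2), each of the $O(1+\log(R/\zeta))$ terms with $\rho_j\ge c\zeta$ contributes at most $C\|h\|$. For small $c$, the remaining terms contribute at most $\zeta$ in total. ∎

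Part 2 gives the following three inequalities, because each left side vanishes for a quadratic. In the third, $y_1,\dots,y_4$ have diameter at most $\ell$.

$$\big|f(x+h)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x+h),h\rangle\big|\le C\|h\|^2,\tag{4}$$

$$\|\nabla f(x+h)+\nabla f(x-h)-2\nabla f(x)\|\le C\|h\|,\tag{5}$$

$$\big|\langle\nabla f(y_1)-\nabla f(y_2),y_3-y_4\rangle-\langle\nabla f(y_3)-\nabla f(y_4),y_1-y_2\rangle\big|\le C\ell\,(\|y_1-y_2\|+\|y_3-y_4\|).\tag{6}$$

From now on, $\zeta=1/T$. By Part 3, we can fix $C_1$ so that $\Lambda=C_1\log T\ge1$ and, whenever $f(x)\le T^6$,

$$\|\nabla f(x+h)-\nabla f(x)\|\le\Lambda\|h\|+\zeta,\qquad f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac\Lambda2\|h\|^2+\zeta\|h\|.\tag{7}$$

**Lemma A.2** (Approximate symmetry along a path). *Let $y_1,\dots,y_k$ satisfy $\sum_i\|y_{i+1}-y_i\|\le\ell$, and put $g_i=\nabla f(y_i)$. Let $\phi,\phi'\in\mathbb R^k$ each have sum zero and $\ell_1$-norm at most $8$. Writing $\phi\cdot y=\sum_i\phi_iy_i$, we have*
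$$|\langle\phi\cdot g,\phi'\cdot y\rangle-\langle\phi'\cdot g,\phi\cdot y\rangle|\le C\ell\,(\|\phi\cdot y\|+\|\phi'\cdot y\|).$$

**Proof.** We first show that every probability vector $\theta$ satisfies
$$\|\theta\cdot g-\nabla f(\theta\cdot y)\|\le C\ell.\tag{8}$$
Let $X$ be the step function on $[0,1]$ that equals $y_1,\dots,y_k$ on consecutive intervals of lengths $\theta_1,\dots,\theta_k$. Let $X_n$ be its average over dyadic intervals of length $2^{-n}$.

On the two halves of such an interval $I$, we have $X_{n+1}=X_n\pm h_I$. Here $\|h_I\|$ is at most the variation of $X$ inside $I$, so $\sum_I\|h_I\|\le\ell$. By (5),
$$\Big\|\int\nabla f(X_{n+1})-\int\nabla f(X_n)\Big\|\le C2^{-n}\ell .$$
The gradient is continuous by Part 3 of Lemma A.1. Summing over $n\ge0$ gives (8).

Now write $\phi=4(\theta^1-\theta^2)$ and $\phi'=4(\theta^3-\theta^4)$ with probability vectors $\theta^a$. Apply (8) to each of them, and apply (6) to the four points $\theta^a\cdot y$. ∎

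### A.2 The Hard Functions

For $0<\rho\le1$, let $k_\rho(s)=\max\{0,\ \log(1/\max(s,\rho^2))\}$.

**Lemma A.3** (Hidden curvature). *For every $p\ge1$, there is a $C^1$ function $W_\rho:(\mathbb R^p)^N\to[0,1]$ that is invariant under permutations of the layers, is layerwise $22/N$-smooth, and satisfies*
$$\nabla W_\rho(\iota z)=k_\rho(\|z\|^2)\,\iota z .$$

**Proof.** Define
$$u=\iota^\top w,\quad v=\frac{w-\iota u}{\sqrt{N-1}},\quad a=\|u\|^2-\|v\|^2,\quad b=\|u\|^2+\|v\|^2 .$$
Put $\bar k(s)=\int_0^1k_\rho(\theta s)\,d\theta$ and $W_\rho=\frac12+\frac12a\,\bar k(b)$.

Since $|a|\bar k(b)\le\int_0^bk_\rho\le1$, the range lies in $[0,1]$. The function is even in $v$, and $W_\rho(\iota z)=\frac12+\frac12\int_0^{\|z\|^2}k_\rho$. This gives the gradient formula.

The function $\bar k$ is constant near $0$ and has a locally Lipschitz derivative. From $|sk_\rho'(s)|\le1$ we get $|s\bar k'|\le1$ and $|s^2\bar k''|=|sk_\rho'-2s\bar k'|\le3$ almost everywhere.

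Along a unit-speed line inside one layer, $\|\dot u\|^2=\|\dot v\|^2=1/N$. Hence $\ddot a=0$, $\ddot b=4/N$, and $|\dot a|,|\dot b|\le\sqrt{8b/N}$. Therefore
$$2|\ddot W_\rho|=|2\dot a\dot b\,\bar k'+a\ddot b\,\bar k'+a\dot b^2\bar k''|\le(16+4+24)/N.\qquad∎$$

Let $E_j\subset(\mathbb R^d)^N$ be the span of $\iota e_1,\dots,\iota e_j$, for $0\le j\le d$.

**Lemma A.4** (Stiff chain). *For $d\ge2$, there are a $C^1$ function $F\ge0$ on $(\mathbb R^d)^N$ and a number $B_d$ with the following properties.*

- **Part 1.** *$F$ is layerwise $\frac1{2N}$-smooth, and $F(0)\le\frac12$.*
- **Part 2.** *$\nabla F(E_j)\subseteq E_{\min(j+1,d)}$ for $0\le j\le d$.*
- **Part 3.** *On $E_{d-1}$, we have $\|\nabla F\|^2\ge c\sqrt{\log d}/d$.*
- **Part 4.** *$\langle\nabla F(w),w\rangle\ge-B_d\|w\|$ everywhere, and $\|w\|\le B_d\|\nabla F(w)\|$ on $E_{d-1}$.*

**Proof.** For $z\in\mathbb R^d$, put $z_0=1$ and $(Dz)_i=z_i-z_{i-1}$. Thus $Dz=D_0z-e_1$, where $D_0$ is linear and $\|D_0\|\le2$. Define $\Upsilon\ge0$ by $\Upsilon(1)=0$ and
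$$\Upsilon'(s)=-|s|\ \ (s\le\tfrac12),\qquad\Upsilon'(s)=s-1\ \ (s\ge\tfrac12).$$
Let $\psi(z)=\frac12\|Dz\|^2+\sum_i\Upsilon(z_i)$. With $\rho^2=1/d$ and $\tilde w_l=(D_0w_l-e_1/\sqrt N)/\sqrt d$, set
$$F_0(w)=\psi(\iota^\top w)+d\,W_\rho(\tilde w),\qquad F(w)=\frac1{4d}F_0\big(w\sqrt{d/50}\big).$$
The rescaling divides squared gradients by $800d$.

**Proof of Part 1.** The function $\psi$ is $5$-smooth, so $F_0$ is layerwise $(5+88)/N$-smooth. Also $F_0(0)\le\frac12+\frac d4+d\le2d$. Both claims follow by rescaling.

**Proof of Part 2.** By Lemma A.3, $\nabla F_0(\iota z)=\iota g$, where
$$g=\kappa D_0^\top Dz+(\Upsilon'(z_i))_i,\qquad\kappa=1+k_\rho(\|Dz\|^2/d).$$
The matrix $D_0^\top D_0$ is tridiagonal and $\Upsilon'(0)=0$, which gives the claim.

**Proof of Part 3.** We first show that a small gradient forces a large stiffness $\kappa$. We have
$$\langle g,z-\mathbf 1\rangle=\kappa\|Dz\|^2+\sum_i\Upsilon'(z_i)(z_i-1).$$
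Each term of the sum is at least $\max\{0,(z_i-1)^2-|z_i-1|\}$. By Cauchy–Schwarz,
$$\|z-\mathbf 1\|\le\sqrt d+\|g\|,\qquad\|Dz\|^2\le\|g\|(\sqrt d+\|g\|).\tag{9}$$
If $\|g\|\ge d^{1/4}$, we are done. Otherwise $\|Dz\|^2/d\le2d^{-1/4}$, and so $\kappa\ge\frac14\log d$.

It remains to show that $\|g\|^2\ge c\sqrt\kappa$ when $z_d=0$. Extend $z$ and $g$ by zeros. Then $g_i=\kappa(2z_i-z_{i-1}-z_{i+1})+\Upsilon'(z_i)$ for all $i\ge1$. Let $j\ge0$ be the last index with $z_j\ge\frac12$, and put $y_i=z_{j+i}$.

Take $\nu=1/(4\sqrt\kappa)\le\frac14$ and $\theta_i=3e^{-\nu i}-2e^{-2\nu i}$. Then $e^{-\nu i}\le\theta_i\le3e^{-\nu i}$, and
$$|2\theta_i-\theta_{i-1}-\theta_{i+1}|\le9\nu^2e^{-\nu i}\le\theta_i/\kappa,\qquad\theta_1-\theta_0=(1-e^{-\nu})(2e^{-\nu}-1)\ge\nu/3 .$$
Since $y_0\ge\frac12>y_i$ for $i\ge1$, summation by parts gives
$$\sum_{i\ge1}\theta_ig_{j+i}=\sum_{i\ge1}\big[\kappa y_i(2\theta_i-\theta_{i-1}-\theta_{i+1})-|y_i|\theta_i\big]-\kappa(y_0\theta_1-y_1\theta_0)\le-\frac{\kappa\nu}6 .$$
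As $\sum_{i\ge1}\theta_i^2\le9/(2\nu)$, we obtain $\|g\|^2\ge\kappa^2\nu^3/162=c\sqrt\kappa$.

**Proof of Part 4.** The difference $\nabla\psi(z)-(D_0^\top D_0+I)z$ is bounded. So is $\nabla W_\rho$, by Part 1 of Lemma A.1 applied to $W_\rho/22$. This gives the first claim. The second follows from (9) and Part 3. ∎

### A.3 Proof of Theorem 3.4

Fix $d\ge2$ and identify each layer with $\mathbb R^n$. We choose parameters in the order $\lambda,R,\vartheta,\alpha,n$.

**Step 1: the function.** Let $U:\mathbb R^d\to\mathbb R^n$ be a uniformly random isometry. For a layer-symmetric algorithm, put $A=\mathrm{diag}(U,\dots,U)$. For a split-blind algorithm, take $Q$ uniformly random and work in the algorithm's coordinates. Then $A=Q^\top\mathrm{diag}(U,\dots,U)$ is a uniformly random isometry. With $w=A^\top x$, define
$$f(x)=\chi(\|x\|^2)F(w)+\tfrac\lambda2\|x\|^2,\qquad\nabla f(x)=\chi A\nabla F(w)+(\lambda+2\chi'F(w))\,x .$$
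Here $\lambda=\min\{\frac1{4N},\frac1{2B_d}\}$ and $R=2(B_d+1)/\lambda$. The smooth cutoff $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,R^2]$, has compact support, and satisfies $|s\chi'|,|s^2\chi''|\le\vartheta$. A slowly varying function of $\log s$ has these properties.

By Part 1 of Lemma A.1, $F(w)\le C\|x\|^2$ and $\|\nabla F(w)\|\le C\|x\|$ when $\|x\|\ge1$. So for small $\vartheta$, the layerwise constant of $f$ is at most $\frac1{2N}+\lambda+C\vartheta\le\frac1N$, and $|2\chi'F|\le\lambda/2$. Also $f\ge0$ and $f(0)\le1$.

If $\|x\|\ge R$, Part 4 of Lemma A.4 gives $\|\nabla f(x)\|\ge\lambda R/2-B_d=1$. If $\|x\|<R$, then $A^\top\nabla f=\nabla F(w)+\lambda w$. On $E_{d-1}$ this has norm at least $\frac12\|\nabla F(w)\|$. By uniform continuity, for small $\alpha$,
$$\|\nabla f(x)\|^2\ge c\sqrt{\log d}/d\quad\text{whenever }\|x\|\ge R\text{ or }\operatorname{dist}(w,E_{d-1})\le\alpha.\tag{10}$$

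**Step 2: the oracle.** Let $P_j$ project onto $E_j$, and put $P_{d+1}=I$. Given $x$, let $j$ be the largest index with $\|(P_j-P_{j-1})w\|>\alpha$, or $0$ if there is none. Put $\hat w=P_jw$ and
$$\tilde G=\chi A\nabla F(\hat w)+(\lambda+2\chi'F(\hat w))\,x,\qquad V=\chi A(I-P_j)\nabla F(\hat w).$$
We have $\|w-\hat w\|\le\alpha\sqrt{d+1}$ and
$$(I-P_j)A^\top\tilde G=A^\top V+(\lambda+2\chi'F(\hat w))(w-\hat w).$$
Since $\chi$ has compact support, there are numbers $\epsilon_\alpha\to0$ as $\alpha\to0$, independent of $x,A,n$, with
$$\|\tilde G-\nabla f(x)\|\le\epsilon_\alpha,\qquad\|V\|\le\|\nabla f(x)\|+\epsilon_\alpha.\tag{11}$$
Let $p=\|V\|^2/(\|V\|^2+\sigma^2/2)$. The oracle draws independent coins $b\sim\mathrm{Bernoulli}(p)$ and $b_0\sim\mathrm{Bernoulli}(\frac1{8T})$, and returns
$$G=\tilde G+(b/p-1)V+8Tb_0\,(\nabla f(x)-\tilde G).$$
The middle term is omitted when $V=0$.

This oracle is unbiased. By Part 2 of Lemma A.4, $V$ is diagonal in the true coordinates. So each layer has variance at most $\sigma^2/(2N)+8T\epsilon_\alpha^2\le\sigma^2/N$ for small $\alpha$. Diagonal queries receive diagonal answers, so a layer-symmetric algorithm makes only diagonal queries.

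**Step 3: each success reveals one coordinate.** Call a query a *success* if $b=1$, and let $k$ count the successes so far. Define an ideal run, with the same underlying randomness, that lasts while $k<d$. It sets $b_0=0$ and restricts the search for $j$ to indices at most $k$.

In the ideal run, $p$ and the answer after a failure depend on $A$ only through $A|_{E_k}$. The answer after a success depends only on $A|_{E_{k+1}}$. By induction, given the history and $A|_{E_k}$, the rest of the random isometry ($U$ or $A$, in the two models) is uniform. Each query therefore satisfies, conditionally,
$$\mathbb E\|(I-P_k)A^\top x\|^2\le(d/n)\|x\|^2 .$$
In the layer-symmetric model, this uses that $x$ is diagonal.

Take $n$ large, and use Markov's inequality and a union bound. With probability at least $3/4$, all coins $b_0$ vanish and every ideal query in the support of $\chi$ has $\|(I-P_k)w\|\le\alpha$. Queries outside the support are answered by $\lambda x$ in both runs. On this event the two runs agree while $k<d$, and (10) applies to all these queries.

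**Step 4: counting successes.** Let $Y$ be the number of successes in the real run, and average $\mathcal R_T$ over $A$. By (11),
$$\mathbb EY\le4T(\mathcal R_T+\epsilon_\alpha^2)/\sigma^2 .$$
If $\Pr(Y\ge d)\ge\frac14$, then $\mathcal R_T\ge d\sigma^2/(32T)$ for small $\alpha$. Otherwise, (10) applies to all $T$ queries with probability at least $\frac12$. So for some fixed $A$,
$$\mathcal R_T\ge c\min\Big\{\frac{d\sigma^2}T,\ \frac{\sqrt{\log d}}d\Big\}.$$
The choice $d=\lceil(\log T)^{1/4}\sqrt T/\sigma\rceil\ge T^{1/4}$ gives $\mathcal R_T\ge c\sigma(\log T)^{1/4}/\sqrt T$.

Finally, take $d=T+1$ and use $p=1$. The noise is then bounded by $8T\epsilon_\alpha\le\sigma/\sqrt N$, and $Y<d$ always. Hence $\mathcal R_T\ge c\sqrt{\log T}/T$. The larger of the two bounds is at least $c\cdot\mathrm{Rate}(\sqrt{\log T})$. ∎

### A.4 Proof of Theorem 3.5

There are $S=\lceil T/B\rceil$ steps. For the analysis we complete the last batch. Each batch mean $G_t=g_t+\xi_t$, with $g_t=\nabla f(x_t)$, has variance at most $s^2=\sigma^2/B$. Put $\beta=2^{-J}$ and $q=1-\beta$. Then
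$$\tfrac1{4\Lambda}<\beta^2\le\tfrac1\Lambda,\qquad\eta=c_1/\Lambda,\qquad\textstyle\sum_j\mu_j\le10 .$$
Until the last step of the proof, $C$ does not depend on $c_1$.

Let $S'\le S$ count the steps up to and including the first with $\|G_t\|>T$, with $S'=S$ if there is none. Set $G_t=g_t=\xi_t=0$ outside $0\le t<S'$. Define $M_t^j$, $x_t$ and $v_t=x_{t+1}-x_t$ for all $t\in\mathbb Z$ by the update rule without the safeguard. The event $\{t<S'\}$ is known before step $t$, so $\xi$ is still a martingale difference sequence.

For $t<S'$ we have $\|x_t\|\le T^3$. Hence $f(x_t)\le T^6$, and (7) applies at $x_t$. For a sequence $a$, write $\|a\|^2=\sum_t\|a_t\|^2$. We also write $f_t=f(x_t)$.

**Step 1: energy.** Combine (4) and the second inequality of (7), with weights $\frac{2q}{1+q}$ and $\frac\beta{1+q}$. Since $\beta\Lambda\ge\frac12$, for $0\le t<S'$ we get
$$f_{t+1}-f_t\le\frac{\langle g_t+q\nabla f(x_{t+1}),v_t\rangle}{1+q}+C\beta\Lambda\|v_t\|^2+\zeta^2.\tag{12}$$
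Put $A_j=1-(q-q_j)/2\ge\frac12$. Expanding $G_t=M_t^j-q_jM_{t-1}^j$ and bounding the cross term gives
$$\langle G_t,M_t^j+qM_{t-1}^j\rangle\ge A_j\|M_t^j\|^2-(A_j-\beta)\|M_{t-1}^j\|^2 .$$
Therefore
$$-\sum_t\langle G_t,v_t+qv_{t-1}\rangle\ge\mathcal K:=\eta\sum_j\mu_j\Big(\beta\sum_{t<S'-1}\|M_t^j\|^2+\tfrac12\|M_{S'-1}^j\|^2\Big).$$
We have $\|v_t\|^2\le10\eta^2\sum_j\mu_j\|M_t^j\|^2$, and the buffers decay geometrically after time $S'-1$. It follows that
$$\|v\|^2\le20\eta\mathcal K/\beta,\qquad\|v_{S'-1}\|^2\le20\eta\mathcal K .$$
Now sum (12). The end term $\frac q{1+q}\langle\nabla f(x_{S'}),v_{S'-1}\rangle$ is at most $\frac12f_{S'}+5\eta\mathcal K$, by Part 1 of Lemma A.1. The error terms total at most $Cc_1\mathcal K+1$. For small $c_1$,
$$\tfrac12f_{S'}+\tfrac14\mathcal K\le2-\frac1{1+q}\sum_t\langle\xi_t,v_t+qv_{t-1}\rangle .$$
The last term has expectation at most $10\eta Ss^2$. With $\mathcal E=1+\eta Ss^2$, we conclude
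$$\mathbb Ef_{S'}\le C\mathcal E,\qquad\mathbb E\|v\|^2\le C\eta\mathcal E/\beta.\tag{13}$$

We next bound $G$ one frequency band at a time. Write $\hat a=\sum_ta_tz^t$ with $z=e^{-i\omega}$ and $|\omega|\le\pi$. Put $\|G\|_I^2=\frac1{2\pi}\int_{|\omega|\in I}\|\hat G\|^2d\omega$. The update rule reads
$$\hat v=-\eta\Psi\hat G,\qquad\Psi=\sum_j\frac{\mu_j}{1-q_jz},\qquad|\Psi|\le\frac C{|\omega|}.\tag{14}$$

**Step 2: low frequencies.** Every term of $\Psi$ has nonnegative real part. For $|\omega|\le\beta$, the term $j=J$ has real part at least $1/(2\beta)$. Thus
$$\|G\|_{[0,\beta]}^2\le4(\beta/\eta)^2\|v\|^2.\tag{15}$$

**Step 3: middle frequencies.** Fix $0\le j\le J$ and $k=2^j$. Define two filters by
$$\hat\phi=(1-z^k)^2\Big(\frac{1-z^k}{k(1-z)}\Big)^2,\qquad\hat\phi'=k(1-z)\hat\phi .$$
Both are supported in $[0,4k)$ and have sum zero. Their $\ell_1$-norms are at most $8$, and their $\ell_2$-norms are at most $8/\sqrt k$. Their transforms are at most $2k^2\omega^2$ in modulus. Since $\widehat{\phi*x}=z\hat\phi\hat v/(1-z)$, and likewise for $\phi'$, (14) gives
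$$\|\phi*x\|+\|\phi'*x\|\le C\eta k^2\|G\|.\tag{16}$$
Consider
$$\mathcal C_j=\sum_t\big[\langle(\phi'*G)_t,(\phi*x)_t\rangle-\langle(\phi*G)_t,(\phi'*x)_t\rangle\big].$$
Parseval's identity and $(\bar z-z)z/(1-z)=1+z$ give
$$\mathcal C_j=\frac{k\eta}{2\pi}\int|\hat\phi|^2\,\mathrm{Re}[(1+z)\Psi]\,\|\hat G\|^2d\omega,\qquad\mathrm{Re}[(1+z)\Psi]=\sum_{i=0}^J\frac{\mu_i2^{-i}(1+\cos\omega)}{|1-q_iz|^2}\ge0 .$$
For $1\le k|\omega|\le2$, we have $|\hat\phi|\ge c$, and the term $i=j$ is at least $c\mu_jk$. Hence
$$\mathcal C_j\ge c\eta k^2\mu_j\|G\|_{[1/k,\,2/k]}^2.\tag{17}$$

To bound $\mathcal C_j$ from above, write $G=g+\xi$. The part involving $g$ has two kinds of nonzero terms.

- If the window $(t-4k,t]$ lies in $[0,S')$, Lemma A.2 applies. The path lengths $\ell_t$ of these windows satisfy $\|\ell\|\le4k\|v\|$.
- At most $8k$ other windows meet $[0,S')$. Their indices are within $4k$ of $0$ or $S'$. By Part 1 of Lemma A.1, their gradients have norm at most $\sqrt{2(1+f_{S'})}+\sqrt{4k}\,\|v\|$.

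Cauchy–Schwarz and (16) now give $\mathcal C_j\le C\eta k^2\|G\|Z_j$, where
$$Z_j=k\|v\|+\sqrt{k(1+f_{S'})}+\|\phi*\xi\|+\|\phi'*\xi\| .$$
Compare this with (17) and sum over $j$:
$$\|G\|_{[\beta,2]}^2\le C\|G\|Z,\qquad Z=\sum_jZ_j/\mu_j.\tag{18}$$
We use (13), the bounds $\eta\le4\beta^2$ and $k\le1/\beta$, and the orthogonality of the $\xi_t$. They give
$$(\mathbb EZ_j^2)^{1/2}\le C\big(\sqrt{k\mathcal E}+\sqrt{Ss^2/k}\big).$$
Since $\mu_j\ge(k\beta)^{1/3}$ and $\mu_j\ge k^{-1/3}$, both resulting sums are geometric. Therefore
$$\mathbb EZ^2\le C(\mathcal E/\beta+Ss^2).\tag{19}$$

**Step 4: high frequencies.** For $1\le t\le S'-2$, apply (5) at the midpoint of $x_{t-1}$ and $x_{t+1}$, and apply (7) at $x_t$. This gives
$$\|g_{t+1}-2g_t+g_{t-1}\|\le C(\|v_t\|+\|v_{t-1}\|)+\Lambda\|v_t-v_{t-1}\|+2\zeta .$$
By (14), the sequence $v_t-v_{t-1}$ has norm at most $C\eta\|G\|$. At most four other second differences are nonzero, and they are bounded as in Step 3. Since $|1-z|\ge1$ for $|\omega|\ge2$,
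$$\|G\|_{[2,\pi]}\le Cc_1\|G\|+C\big(\|v\|+\sqrt{1+f_{S'}}+\|\xi\|\big).\tag{20}$$

**Step 5: conclusion.** Add (15), (18) and the square of (20). Fix $c_1$ small, and absorb the terms in $\|G\|$ into the left side. By (13) and (19),
$$\mathbb E\|g\|^2\le\mathbb E\|G\|^2\le C\big(\beta\mathcal E/\eta+\mathcal E/\beta+Ss^2\big)\le C(\sqrt\Lambda+Ss^2).$$
The safeguard is triggered with probability at most $\mathbb E\|G\|^2/T^2$. Each later step costs $\|\nabla f(0)\|^2\le2$, so these steps add at most $\mathbb E\|G\|^2$. Each step uses at most $B$ queries, and $S\le2T/B$. Hence
$$\mathcal R_T\le C\Big(\frac{B\sqrt\Lambda}T+\frac{\sigma^2}B\Big)\le C\cdot\mathrm{Rate}(\sqrt{\log T}).\qquad∎$$

### A.5 Proof of Theorem 3.6

**Proof of Part 1.** Take $\beta=1$, $\tau=\lceil\sqrt{\sigma^2T/\Lambda}\rceil\le T$, $\gamma=1/(8\Lambda)$ and $\eta=\gamma/\tau$. For the analysis we complete the last period.

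Consider a period that starts at a point $x$ with $f(x)\le T^6$. Let $g=\nabla f(x)$, and let $\Pi$ be the projector of the period. Let $\tau X$ be the largest norm of a partial sum of the noise in the period. Then $X\le\sigma$, and Doob's inequality gives $\mathbb EX^2\le4\sigma^2/\tau$.

Let $e$ be the largest value of $\|\nabla f(x^{(t)})-g\|$ in the period. By (7), $e\le\frac18(\|\Pi g\|+e+X)+\zeta$. Thus
$$e\le\tfrac17(\|\Pi g\|+X)+\tfrac87\zeta .$$
The period ends at $x-\gamma y$, where $y$ lies in the range of $\Pi$ and $\|y-\Pi g\|\le e+X$. Use (7) and the identity $2\langle g,y\rangle=\|\Pi g\|^2+\|y\|^2-\|y-\Pi g\|^2$. They give
$$f(x-\gamma y)\le f(x)-\tfrac\gamma4\|\Pi g\|^2+3\gamma(X^2+\zeta^2).$$
By induction, every period starts with $f\le1+T(\sigma^2+1)\le T^6$.

Given the past and the refresh gradient, $\mathbb E\Pi\succeq\delta I$. So $\mathbb E\|\Pi g\|^2\ge\delta\,\mathbb E\|g\|^2$, as in Lemma 3.3 of [ZYW+25]. Sum over the periods and use $\|\nabla f(x^{(t)})\|\le\|g\|+e$. This yields
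$$\mathcal R_T\le\frac C\delta\Big(\frac{\tau\Lambda}T+\frac{\sigma^2}\tau+\zeta^2\Big)\le\frac C\delta\,\mathrm{Rate}(\log T).$$

**Proof of Part 2.** We first defeat full-rank momentum SGD on scalar layers, and then transfer the example to SARA.

Define $\varphi\ge0$ by $\varphi(0)=\frac12$ and $\varphi'(u)=\min\{1,\max\{0,2u+\frac32\}\}$. It is $2$-smooth and has slope $1$ on $[-\frac14,\infty)$. Put
$$\rho^2=T^{-1/8},\quad\lambda=\frac{1+\frac18\log T}{23},\quad\epsilon^2=\sqrt{\frac{\lambda\sigma^2}T},\quad s=\eta\beta\lambda,\quad H=\min\{T,1/\beta\}.$$
The assumed range of $\sigma$ gives $\epsilon^2\le\sigma^2$, $\ \epsilon^2\le\sqrt\lambda\,T^{-1/4}$, and $\epsilon^2\ge c\cdot\mathrm{Rate}(\log T)$.

On $\mathbb R^N$, consider
$$F_1(w)=\varphi(\epsilon\,\iota^\top w/2),\qquad F_2(w)=\tfrac1{23}\big(\tfrac12(\iota^\top w)^2+W_\rho(w)\big).$$
Both are nonnegative, at most $\frac12$ at $0$, and layerwise $1/N$-smooth. The noise is $\iota\xi_t$, where the $\xi_t$ are independent and uniform on $\{\pm\nu\}$, with $\nu\le\sigma$. The iterates then have the form $\iota z_t$. By Lemma A.3,
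$$\nabla F_2(\iota z)=\lambda\,\iota z\ \ (|z|\le\rho),\qquad\|\nabla F_2(\iota z)\|\ge\rho/23\ \ (|z|\ge\rho).$$
In each of three cases, we show that the expected squared gradient is at least $c\epsilon^2$ for all $T/2\le t<T$.

*Case 1: $sHT\le\lambda/\epsilon^2$.* Use $F_1$ and $\nu=0$. The momentum has norm at most $\beta H\epsilon/2$. So $|\epsilon z_t/2|\le\eta\beta HT\epsilon^2/4\le\frac14$, and the gradient norm stays equal to $\epsilon/2$.

*Case 2: $s\ge1$.* Use $F_2$ and $\nu=\sigma$. Given the past, $z_t$ takes two equally likely values at distance $2\eta\beta\sigma$. So $|z_t|\ge\sigma/\lambda$ with probability at least $\frac12$. The gradient norm is then at least $\min\{\sigma,\rho/23\}\ge\epsilon$ for large $T$.

*Case 3: $s<1$ and $sHT>\lambda/\epsilon^2$.* Use $F_2$ and $\nu^2=\epsilon^2/(sH)\le\sigma^2$. Put $q=1-\beta$ and $p=1+q-s$. Until it leaves $[-\rho,\rho]$, the iterate $z_t$ equals the linear process $\hat z_t$ defined by
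$$\lambda\hat z_t=-s\sum_{i=1}^ta_i\xi_{t-i},\qquad a_0=0,\quad a_1=1,\quad a_{i+1}=pa_i-qa_{i-1}.$$
Let $0<u\le\frac12$ and $\omega=1-u$. The variance formula for a stable second-order autoregression gives
$$\Sigma(u):=\sum_{i\ge1}\omega^{2(i-1)}a_i^2=\frac{1+q\omega^2}{(1-q\omega^2)\big((1+q\omega^2)^2-p^2\omega^2\big)}\asymp\frac1{(\beta+u)\,(u(\beta+u)+s)}.$$
The last step uses $1+q\omega^2-p\omega=u(1-q\omega)+s\omega$. In particular,
$$\sum_{i\le T}a_i^2\le C\,\Sigma(1/T)\le CH/s .$$
Let $b$ be a large absolute constant. For large $T$, we have $sHT>\lambda/\epsilon^2\ge2b^2$, and so $\Sigma(b/T)\ge cH/(bs)$. The terms with $i>T/2$ contribute at most $e^{-(b-1)/2}\Sigma(1/T)$ to $\Sigma(b/T)$. Fixing $b$ large gives $\sum_{i\le T/2}a_i^2\ge cH/s$.

Consequently $\mathbb E(\lambda\hat z_t)^2\le C\epsilon^2$ for $t\le T$, and $\mathbb E(\lambda\hat z_t)^2\ge c\epsilon^2$ for $T/2\le t\le T$. By Hoeffding's inequality, $\hat z$ leaves $[-\rho,\rho]$ by time $T$ with probability at most $2Te^{-cT^{1/8}}\le\frac1{12}$. Since $\mathbb E\hat z_t^4\le3(\mathbb E\hat z_t^2)^2$, this event carries at most half of $\mathbb E\hat z_t^2$. This settles Case 3.

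*Transfer to SARA.* Write $x_l=[X_l\ \ Y_l]$ with $X_l\in\mathbb R^m$ and $Y_l\in\mathbb R^{m\times m}$. Let $w_l$ be the first entry of $X_l$. For small $\gamma>0$, put $\Gamma=\mathrm{diag}(\gamma,\gamma^2,\dots,\gamma^2)$. With the function $F\in\{F_1,F_2\}$ and the noise chosen above, set
$$f(x)=F(w)+\varphi\Big(\sum_l\langle\Gamma,Y_l\rangle\Big).$$
For small $\gamma$, this satisfies Assumption 3.1. Each $Y_l$ moves at most $\eta\|\Gamma\|$ per step. So the argument of $\varphi$ stays above $-NT\eta\|\Gamma\|^2\ge-\frac14$, and the $Y_l$-block of every gradient equals $\Gamma$.

It follows that $G_l^{(t)}$ has left singular vector $e_1$, with singular value at least $\gamma$. Its other $m-1$ singular values equal $\gamma^2$. The vector $e_1$ is included with probability at least $1-m\gamma$. By symmetry, each other vector is included with probability at least $\frac{r-1}{m-1}$. For small $\gamma$, the run has the stated floor.

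Finally, condition on the noise sequence. With probability at least $1-NTm\gamma\ge\frac12$, every layer includes $e_1$ at every refresh. On this event the projections leave the first rows unchanged, and $w$ follows the full-rank trajectory analyzed above. Hence $\mathcal R_T\ge c\epsilon^2$. ∎

## B Limitations

All bounds concern $\mathcal R_T$, the average over queried points. We claim no logarithmic lower bound in the noise term for a separately computed output point.

Theorem 3.4 needs very large layers and $\sigma>0$. Its noise term is proved for bounded variance, and we leave open whether it holds for almost surely bounded noise. Its first term, and all of Theorem 3.6, hold under the bounded noise assumed in [ZYW+25].

The lower bound in Theorem 3.6 is for constant hyperparameters and the stated noise range. It does not determine the dependence on $\delta$. Algorithm 1 stores $O(\log\log T)$ full-size buffers, so it is not a memory-efficient optimizer. These are worst-case results, and they do not bear on the experiments of [ZYW+25].
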